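# One observation at a time: A short proof of the limit theorem for the double shrinkage minimum variance portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Thorsén found almost sure deterministic equivalents, and consistent estimators, for the loss function and the shrinkage intensity of a regularized global minimum variance portfolio in high dimensions. We give a short proof of these results under their assumption of finite $4+\varepsilon$ moments. For a positive ridge parameter, the only non-elementary tool is Burkholder's inequality. No result of random matrix theory is quoted, and neither complex analysis nor truncation is used. One observation is removed directly from the centered sample covariance matrix, in such a way that the sample mean drops out of the main calculation. The proof also shows that the boundedness conditions on the target portfolio are unnecessary.

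***Keywords:*** minimum variance portfolio; shrinkage estimator; ridge regularization; deterministic equivalent; leave-one-out method

## 1 Introduction

An investor who holds $p$ assets with covariance matrix $\Sigma$ and cares only about variance should choose the global minimum variance (GMV) portfolio, whose weights are proportional to $\Sigma^{-1}\mathbf 1$ (see Markowitz (1952)). In practice $\Sigma$ is estimated from observed returns $y_1,\dots,y_n$ by
$$S_n=\frac1n\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^\top,$$
and the resulting weights are unstable when $p$ is comparable to $n$. Bodnar, Parolya and Thorsén (2022), cited below as BPT, proposed to shrink twice:
$$S_\lambda=\lambda S_n+(1-\lambda)I,\qquad \hat w=\frac{S_\lambda^{-1}\mathbf 1}{\mathbf 1^\top S_\lambda^{-1}\mathbf 1},\qquad \hat w_{\lambda,\psi}=\psi\hat w+(1-\psi)b. \tag{1.1}$$
Here $b$ is a nonrandom target portfolio with $b^\top\mathbf 1=1$. Their main result, Theorem 2.1, gives deterministic equivalents for the two quantities that determine the best $\lambda$ and $\psi$. Their Theorem 3.3 gives data-driven versions. We prove both.

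The proof in BPT starts from the resolvent theorem of Rubio and Mestre (2011) for uncentered matrices. It differentiates that theorem in two variables by means of the Weierstrass theorem. It then restores the sample mean through rank-one expansions and estimates of Pan (2014). The theorem of Rubio and Mestre assumes more than eight moments. Moreover, Stark and Dörnemann (2026) showed that an averaging lemma in its proof fails in the stated generality. They give a new proof for uncentered sample covariance matrices, based on bounds for averages of dependent quadratic forms, and their almost sure statements require eight moments. Quantitative results for general independent columns are due to Chouard (2022) and Louart (2026). These works provide rates and complex spectral parameters, which we do not attempt.

Our proof is shorter than the routes through these results, although it includes the resolvent theory that it needs. There are three reasons.

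First, the sample mean needs no separate analysis. Let $V$ be the centered sample covariance matrix of the standardized observations $x_i$, and let $z_i$ be $x_i$ minus the mean of the other observations. With $\gamma=(n-1)/n^2$,
$$V=V_i+\gamma z_iz_i^\top\qquad\text{and}\qquad V=\gamma\sum_{i=1}^n z_ix_i^\top, \tag{1.2}$$
where $V_i$ does not involve $x_i$. The first formula is the update of Welford (1962). In the second only one factor is centered, so the conditional mean of $z_ix_i^\top$ given the other observations is exactly $I$.

Second, quadratic forms in the observations enter only through one expectation, for which their variance suffices. Almost sure convergence comes from linear forms, for which $4+\varepsilon$ moments suffice.

Third, all calculations are real. Monotonicity gives existence, uniqueness and stability for the fixed-point equation. One difference quotient gives the products of two resolvents.

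Several ingredients are borrowed. The martingale decomposition of the resolvent is classical (see Bai and Silverstein (2010)). Computing the mean resolvent in spectral norm through an intermediate scalar follows Louart and Couillet (2018). Obtaining two resolvents by perturbing one is also well known (see, e.g., Hastie et al. (2022), BPT and Louart (2026)). What we add is their combination with (1.2), and a lower bound for the denominators in the theorem. That bound is not proved in BPT, and it removes their conditions on $b$.

Section 2 states the main theorem and Section 3 its data-driven counterpart. Section 4 is a summary. The proofs are in the appendix (Section 5).

## 2 Out-of-sample variance and its deterministic equivalent

We use the model of BPT:
$$y_i=\mu+\Sigma^{1/2}x_i,\qquad i=1,\dots,n. \tag{2.1}$$
The entries of the $p\times n$ matrix $[x_1,\dots,x_n]$ are i.i.d. copies of a fixed real random variable with mean zero, variance one and a finite moment of order $4+\varepsilon$. The eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. All limits are taken as $n\to\infty$ with $p/n\to c\in(0,\infty)$. The samples for different $n$ may be dependent in any way.

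For a triple $g=(g_0,g_1,g_2)$ put
$$D(g)=g_0-2g_1+g_2,\qquad \mathcal L(g)=\frac{(g_0-g_1)^2}{g_0\,D(g)},\qquad \Psi(g)=\frac{g_1-g_2}{D(g)}. \tag{2.2}$$
The two random quantities studied in BPT are
$$L_{n;2}(\lambda)=\mathcal L(G),\qquad \psi_n^*(\lambda)=\Psi(G),\qquad\text{where}\quad G=\big(b^\top\Sigma b,\ b^\top\Sigma\hat w,\ \hat w^\top\Sigma\hat w\big).$$
The minimum over $\psi$ of the out-of-sample variance $\hat w_{\lambda,\psi}^\top\Sigma\hat w_{\lambda,\psi}$ equals $b^\top\Sigma b\,(1-L_{n;2}(\lambda))$. With $\psi_n^*$ as printed in BPT, which is the definition above, the minimizer is $1+\psi_n^*(\lambda)$. This shift does not affect any convergence statement.

Let $\eta=1/\lambda-1$ and let $v$ be the positive solution of
$$v=1-c\Big(1-\frac\eta p\operatorname{tr}(v\Sigma+\eta I)^{-1}\Big). \tag{2.3}$$
With $u_k=\frac1p\operatorname{tr}(v\Sigma+\eta I)^{-k}$, define
$$v_1'=v\,\frac{cu_1-c\eta u_2}{1-c+2c\eta u_1-c\eta^2u_2},\qquad v_2'=1-\frac1v+\eta\frac{v_1'}{v^2}. \tag{2.4}$$
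Finally, let
$$\Omega_\lambda=v\lambda\Sigma+(1-\lambda)I,\qquad w=\frac{\Omega_\lambda^{-1}\mathbf 1}{\mathbf 1^\top\Omega_\lambda^{-1}\mathbf 1},\qquad g=\big(b^\top\Sigma b,\ b^\top\Sigma w,\ (1-v_2')\,w^\top\Sigma w\big). \tag{2.5}$$
Then $L_2(\lambda)=\mathcal L(g)$ and $\psi^*(\lambda)=\Psi(g)$ are the expressions (2.8) and (2.10) of BPT.

**Theorem 2.1.** *Assume model (2.1) and let $b$ be any nonrandom target. Fix $\lambda\in(0,1)$, or $\lambda=1$ if $c<1$. Then*

*(i) $|L_{n;2}(\lambda)-L_2(\lambda)|\to0$ almost surely;*

*(ii) $|\psi_n^*(\lambda)-\psi^*(\lambda)|\to0$ almost surely.*

This is Theorem 2.1 of BPT without the hypothesis that the relative loss $b^\top\Sigma b\,\mathbf 1^\top\Sigma^{-1}\mathbf 1-1$ is bounded. It covers every $\lambda\in(0,1]$ for which the statement has a meaning. Indeed, at $\lambda=1$ the matrix $S_n$ is eventually singular if $c>1$, and $\Omega_\lambda=0$ if $c=1$.

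The estimates in BPT divide by $\eta$ and so concern $\lambda<1$. We treat $\lambda=1$ at the end of the appendix. Only there do we quote a result on random matrices, namely a lower bound for the smallest singular value.

## 3 Bona fide estimation

To estimate $g$ from the data alone, BPT use the following statistics. With $t_k=\frac1p\operatorname{tr}(S_n+\eta I)^{-k}$ and $a_k=\mathbf 1^\top S_\lambda^{-k}\mathbf 1$, let
$$\hat v=1-c+c\eta t_1,\qquad \rho=c(t_1-\eta t_2),\qquad \hat v_2'=1-\frac{1-\eta\rho}{\hat v},$$
$$d_1=\frac{1-(1-\lambda)b^\top S_\lambda^{-1}\mathbf 1}{\lambda\hat v},\qquad d_2=\frac1{\lambda\hat v}\Big(a_1-(1-\lambda)\frac{a_2-\rho a_1/\lambda}{1-\eta\rho}\Big).$$
Here $\rho$ is their ratio $\hat v_1'/\hat v$. Their estimators are $\hat L_{n;2}(\lambda)=\mathcal L(\hat g)$ and $\hat\psi_n^*(\lambda)=\Psi(\hat g)$, where
$$\hat g=\big(b^\top S_nb,\ d_1/a_1,\ (1-\hat v_2')\,d_2/a_1^2\big).$$

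**Theorem 3.1.** *Under the assumptions of Theorem 2.1,*

*(i) $|\hat L_{n;2}(\lambda)-L_2(\lambda)|\to0$ almost surely;*

*(ii) $|\hat\psi_n^*(\lambda)-\psi^*(\lambda)|\to0$ almost surely.*

This is Theorem 3.3 of BPT, again without boundedness conditions on $b$. In the proof $\rho$ cancels, leaving
$$\hat g=\Big(b^\top S_nb,\ \frac{b^\top S_n\hat w}{\hat v},\ \frac{\hat w^\top S_n\hat w}{\hat v^2}\Big). \tag{3.1}$$
Thus $\hat g$ is obtained from $G$ by writing $S_n$ for $\Sigma$ and $\hat w/\hat v$ for $\hat w$, and no derivative of $v$ has to be estimated. Division by $\hat v^2$ is the correction familiar from generalized cross-validation (see Golub et al. (1979)). For related corrections see Rubio et al. (2012) and Stark and Dörnemann (2026, Lemma 3.1).

## 4 Summary

The limit theory of the double shrinkage portfolio reduces to one leave-one-out calculation for the centered sample covariance matrix and one difference quotient. These give both the deterministic equivalents and their bona fide estimators, almost surely and under $4+\varepsilon$ moments. Estimation error inflates the variance of the regularized portfolio by a factor that stays above one. This keeps the denominators under control, whatever the target portfolio is.

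## 5 Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm tr}$ for the trace norm and $\|\cdot\|_r$ for the $L^r$ norm. The letter $C$ denotes positive constants that do not depend on $n$. Put
$$q=2+\frac\varepsilon2,\qquad \tau(B)=\frac cp\operatorname{tr}B,\qquad V=\frac1n\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^\top,$$
so that $S_n=\Sigma^{1/2}V\Sigma^{1/2}$.

As in Dobriban and Sheng (2021), we call two sequences of matrices equivalent, written $B\simeq B'$, if $\operatorname{tr}\Theta(B-B')\to0$ almost surely for every nonrandom sequence $\Theta$ of bounded trace norm. This covers $\tau$ and bilinear forms in nonrandom unit vectors. The relation is preserved by sums and by multiplication with nonrandom matrices of bounded norm.

We use Burkholder's inequality (see Bai and Silverstein (2010, Lemma 2.12)) in the following form, obtained from the usual one by the triangle inequality in $L^{r/2}$.

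**Theorem 5.1 (Burkholder).** *For each $r\ge2$ there is $C_r$ such that $\|\sum_i\Delta_i\|_r^2\le C_r\sum_i\|\Delta_i\|_r^2$ for every finite sequence of real martingale differences $\Delta_i$.*

Let $A$ be a nonrandom symmetric $p\times p$ matrix with $C^{-1}I\le A\le CI$, and let
$$h_A(s)=s+s\,\tau\big((A+sI)^{-1}\big),\qquad s\ge0.$$
The second summand is continuous, increasing and zero at $s=0$. Hence $h_A(v)=1$ has a unique solution $v$, which lies in $(0,1)$, and
$$|s-v|\le|h_A(s)-1|\qquad\text{for all }s\ge0. \tag{5.1}$$
Define
$$R=(V+A)^{-1},\qquad Q=(vI+A)^{-1},\qquad T=vQ,\qquad \kappa=\frac1{1-\tau(T^2)}.$$
Both $\|R\|$ and $\|Q\|$ are at most $\|A^{-1}\|\le C$. The equation $h_A(v)=1$ can be written as $1/v=1+\tau(Q)$, or as $\tau(T)=1-v$. The first form gives $v\ge C^{-1}$, so $C^{-1}I\le T\le I$. The second then gives $C^{-1}\le\tau(T^2)\le1-v$. Consequently,
$$Q\ge C^{-1}I,\qquad 1+C^{-1}\le\kappa\le C,\qquad \kappa v\,\tau(T-T^2)=v-\kappa v^2. \tag{5.2}$$

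**Lemma 5.2.** $R\simeq Q$.

*Proof of Lemma 5.2.* Let $\gamma=(n-1)/n^2$ and
$$m_i=\frac1{n-1}\sum_{j\ne i}x_j,\qquad z_i=x_i-m_i,\qquad V_i=\frac1n\sum_{j\ne i}(x_j-m_i)(x_j-m_i)^\top.$$
Since $\bar x-m_i=z_i/n$, recentering at $m_i$ gives $nV=nV_i+z_iz_i^\top-z_iz_i^\top/n$. Also $nV=\sum_i(x_i-\bar x)x_i^\top$ and $x_i-\bar x=n\gamma z_i$. This proves (1.2).

Put $R_i=(V_i+A)^{-1}$, so that $\|R_i\|\le C$. The Sherman–Morrison formula gives
$$R_i-R=\gamma\beta_iR_iz_iz_i^\top R_i,\qquad Rz_i=\beta_iR_iz_i,\qquad \beta_i=\frac1{1+\gamma z_i^\top R_iz_i}\in(0,1]. \tag{5.3}$$

Throughout, $\xi$ and $\theta$ are nonrandom unit vectors, and all bounds are uniform in them. We have
$$\|\xi^\top x_i\|_{2q}\le C,\qquad \big\||m_i|^2\big\|_q\le C,\qquad \|\xi^\top R_iz_i\|_{2q}\le C. \tag{5.4}$$
The first bound is Theorem 5.1 with $r=2q=4+\varepsilon$. The same theorem bounds each of the $p$ coordinates of $m_i$ by $Cn^{-1/2}$ in $L^{2q}$, which gives the second. The third follows from these two, because $x_i$ is independent of $(R_i,m_i)$.

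*Step 1: fluctuations.* Let $M=\mathbb ER_1$. By (5.3), (5.4) and the Cauchy–Schwarz inequality,
$$\|\xi^\top(R-R_i)\theta\|_q\le C/n,\qquad\text{and in particular}\qquad\|\mathbb ER-M\|\le C/n.$$
Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. As $R_i$ does not involve $x_i$,
$$R-\mathbb ER=\sum_{i=1}^n(\mathbb E_i-\mathbb E_{i-1})(R-R_i).$$
Theorem 5.1 therefore gives $\|\xi^\top(R-\mathbb ER)\theta\|_q\le Cn^{-1/2}$. Summing these bounds over the singular value decomposition of a nonrandom $\Theta$, we obtain
$$\|\operatorname{tr}\Theta(R-M)\|_q+\|\operatorname{tr}\Theta(R_1-M)\|_q\le C\|\Theta\|_{\rm tr}\,n^{-1/2}. \tag{5.5}$$
Since $q>2$, Markov's inequality and the Borel–Cantelli lemma yield $R\simeq M$.

*Step 2: $\beta_1$ is nearly constant.* For a nonrandom symmetric $B$, expanding the square gives
$$\mathbb E(x_1^\top Bx_1-\operatorname{tr}B)^2=(\mathbb Ex_{11}^4-1)\sum_jB_{jj}^2+2\sum_{j\ne k}B_{jk}^2\le Cp\|B\|^2.$$
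Apply this conditionally with $B=R_1$. The terms $m_1^\top R_1x_1$ and $m_1^\top R_1m_1$ are bounded in $L^2$ by (5.4) and independence. Hence
$$\|z_1^\top R_1z_1-\operatorname{tr}R_1\|_2\le C\sqrt p.$$
Using $\gamma p\to c$ and (5.5) with $\Theta=\gamma I$, we get $\gamma z_1^\top R_1z_1-\tau(M)\to0$ in $L^2$. The map $y\mapsto1/(1+y)$ is Lipschitz on $[0,\infty)$ and $n\gamma\to1$, so
$$\|n\gamma\beta_1-s\|_2\to0,\qquad\text{where}\quad s=\frac1{1+\tau(M)}.$$

*Step 3: the mean.* By (1.2), (5.3) and exchangeability, $\mathbb E(RV)=n\gamma\,\mathbb E(\beta_1R_1z_1x_1^\top)$. By independence,
$$\mathbb E(R_1z_1x_1^\top)=\mathbb ER_1\,\mathbb E(x_1x_1^\top)-\mathbb E(R_1m_1)\,\mathbb Ex_1^\top=M.$$
Hölder's inequality and (5.4) now give
$$\big|\xi^\top\big(\mathbb E(RV)-sM\big)\theta\big|\le\|n\gamma\beta_1-s\|_2\,\|\xi^\top R_1z_1\|_4\,\|x_1^\top\theta\|_4\to0,$$
uniformly in $\xi$ and $\theta$. As $RV=I-RA$ and $\|\mathbb ER-M\|\to0$, this says that $\|I-M(A+sI)\|\to0$. Thus $\|M-(A+sI)^{-1}\|\to0$, and so
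$$h_A(s)=s\big(1+\tau(M)\big)+o(1)=1+o(1).$$
By (5.1), $s-v\to0$. Hence $\|M-Q\|\to0$, and Step 1 completes the proof. ∎

**Lemma 5.3.** $VR\simeq vQ$, $\ R^2\simeq\kappa Q^2$ *and* $RVR\simeq\kappa v^2Q^2$.

*Proof of Lemma 5.3.* First, $VR=I-AR\simeq I-AQ=vQ$.

Now let $B$ be $I$ or $A$, and let $t\in(0,1]$. Mark by a superscript $(t)$ the objects built from $A+tB$ in place of $A$, and put $\delta=v^{(t)}-v$. By (5.1),
$$|\delta|\le|h_{A+tB}(v)-h_A(v)|\le Ct.$$
The resolvent identity gives
$$R-R^{(t)}=tRBR+O(t^2),\qquad Q-Q^{(t)}=tQBQ+\delta Q^2+O(t^2). \tag{5.6}$$
The remainders are in spectral norm and are uniform in $n$ and in the sample. Subtracting the equations $1/v=1+\tau(Q)$ and $1/v^{(t)}=1+\tau(Q^{(t)})$, we find
$$\delta=vv^{(t)}\tau(Q-Q^{(t)})=t\,\tau(TBT)+\delta\,\tau(T^2)+O(t^2),$$
that is, $\delta=t\kappa\,\tau(TBT)+O(t^2)$.

For each fixed $t$, Lemma 5.2 gives $R-R^{(t)}\simeq Q-Q^{(t)}$. Dividing (5.6) by $t$, we see that for $\|\Theta\|_{\rm tr}\le1$, almost surely,
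$$\limsup_{n\to\infty}\big|\operatorname{tr}\Theta\big(RBR-QBQ-\kappa\,\tau(TBT)\,Q^2\big)\big|\le Ct.$$
Letting $t\to0$ along a sequence proves
$$RBR\simeq QBQ+\kappa\,\tau(TBT)\,Q^2.$$
For $B=I$ the right side is $\kappa Q^2$. For $B=A$ we have $QAQ=Q-vQ^2$ and $TAT=v(T-T^2)$, so by (5.2) the right side is $Q-\kappa v^2Q^2$. Therefore $RVR=R-RAR\simeq\kappa v^2Q^2$. ∎

The next lemma is deterministic and takes care of the denominators.

**Lemma 5.4.** *Let $g$ and $\tilde g$ be sequences of triples with $g_0,g_2>0$ and $(1+C^{-1})g_1^2\le g_0g_2$. Suppose that*
$$\frac{\tilde g_0}{g_0}\to1,\qquad\frac{\tilde g_1-g_1}{\sqrt{g_0g_2}}\to0,\qquad\frac{\tilde g_2}{g_2}\to1. \tag{5.7}$$
*Then $\mathcal L(\tilde g)-\mathcal L(g)\to0$ and $\Psi(\tilde g)-\Psi(g)\to0$.*

*Proof of Lemma 5.4.* Nothing changes if both triples are multiplied by the same positive number, so assume $g_0+g_2=1$. Then $g$ is bounded, $\tilde g-g\to0$, and
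$$D(g)=1-2g_1\ge1-(1+C^{-1})^{-1/2}>0.$$
This proves the claim for $\Psi$. Next, $\mathcal L(g)=(\sqrt{g_0}-g_1/\sqrt{g_0})^2/D(g)$. Here $|g_1|/\sqrt{g_0}\le1$, and $\tilde g_1/\sqrt{\tilde g_0}-g_1/\sqrt{g_0}\to0$ by (5.7). This proves the claim for $\mathcal L$. ∎

*Proof of Theorem 2.1 for $\lambda<1$.* Take $A=\eta\Sigma^{-1}$. Then $I-T=\eta(v\Sigma+\eta I)^{-1}$, so the equation $\tau(T)=1-v$ is (2.3). Moreover $c\eta^ku_k=\tau((I-T)^k)$, so the denominator of $v_1'$ in (2.4) is $1-\tau(T^2)$. By (5.2),
$$\eta v_1'=\kappa v\,\tau(T-T^2)=v-\kappa v^2,\qquad\text{and hence}\qquad1-v_2'=\kappa.$$
The Cauchy–Schwarz inequality applied to (2.5) now gives $\kappa g_1^2\le g_0g_2$. By (5.2), $g$ satisfies the hypothesis of Lemma 5.4.

Let $\sigma=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2}$, and consider the unit vectors $\xi=\Sigma^{1/2}b/\sqrt{g_0}$ and $\theta=\sigma\Sigma^{-1/2}\mathbf 1$. Since $\lambda S_\lambda^{-1}=\Sigma^{-1/2}R\Sigma^{-1/2}$ and $\lambda\Omega_\lambda^{-1}=\Sigma^{-1/2}Q\Sigma^{-1/2}$, we have $G_0=g_0$ and
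$$G_1=\sigma\sqrt{g_0}\,\frac{\xi^\top R\theta}{\theta^\top R\theta},\qquad G_2=\sigma^2\frac{\theta^\top R^2\theta}{(\theta^\top R\theta)^2},$$
$$g_1=\sigma\sqrt{g_0}\,\frac{\xi^\top Q\theta}{\theta^\top Q\theta},\qquad g_2=\sigma^2\frac{\kappa\,\theta^\top Q^2\theta}{(\theta^\top Q\theta)^2}\ge\sigma^2.$$
As $C^{-1}I\le Q\le CI$, the relations $R\simeq Q$ and $R^2\simeq\kappa Q^2$ show that $\tilde g=G$ satisfies (5.7) almost surely. Lemma 5.4 gives (i) and (ii). ∎

*Proof of Theorem 3.1 for $\lambda<1$.* We keep the same notation. By Lemma 5.3, almost surely,
$$\hat v=1-\tau(I-AR)=1-\tau(VR)=1-\tau(T)+o(1)=v+o(1).$$
Also $1-\eta\rho=\hat v+\tau\big((I-\eta(S_n+\eta I)^{-1})^2\big)\ge\hat v$. So $d_1$ and $d_2$ are well defined for all large $n$.

The identity $S_\lambda-(1-\lambda)I=\lambda S_n$ and $b^\top\mathbf 1=1$ give
$$d_1=\frac{b^\top S_nS_\lambda^{-1}\mathbf 1}{\hat v},\qquad(1-\hat v_2')\,d_2=\frac{a_1-(1-\lambda)a_2}{\lambda\hat v^2}=\frac{\mathbf 1^\top S_\lambda^{-1}S_nS_\lambda^{-1}\mathbf 1}{\hat v^2}.$$
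This proves (3.1). Consequently,
$$\hat g_1=\sigma\sqrt{g_0}\,\frac{\xi^\top VR\theta}{\hat v\,\theta^\top R\theta},\qquad\hat g_2=\sigma^2\frac{\theta^\top RVR\theta}{(\hat v\,\theta^\top R\theta)^2},$$
and Lemmas 5.2 and 5.3 give the last two limits in (5.7) for $\tilde g=\hat g$. Finally,
$$\frac{\hat g_0}{g_0}-1=\frac1n\sum_{i=1}^n\big((\xi^\top x_i)^2-1\big)-(\xi^\top\bar x)^2$$
has $L^q$ norm at most $Cn^{-1/2}$ by (5.4) and Theorem 5.1. It therefore tends to zero almost surely, and Lemma 5.4 applies. ∎

**The endpoint $\lambda=1$, $c<1$.** Here $A=0$, $R=V^{-1}$, $v=1-c$, $Q=I/v$, $T=I$ and $\kappa=1/v$, so (5.2) holds. Since $VR=I$ and $RVR=R$, the two proofs above apply unchanged once we know that $R\simeq Q$ and $R^2\simeq\kappa Q^2$.

We use Theorem 1 of Tikhomirov (2016) in the following form. *For every nondegenerate law and every $K>1$ there are $\alpha>0$ and $N_0$ with this property. If $N\ge\max(N_0,Kp)$, $Z$ is an $N\times p$ matrix with i.i.d. entries of that law, and $B$ is a nonrandom $N\times p$ matrix, then the smallest singular value of $Z+B$ exceeds $\alpha\sqrt N$ with probability at least $1-e^{-\alpha N}$.*

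Take $N=\lceil n(1+c)/2\rceil$ and let $m$ be the mean of $x_{N+1},\dots,x_n$. Apply the theorem conditionally on $m$, and then the Borel–Cantelli lemma. Almost surely, for all large $n$ and all unit vectors $u$, writing $e_i=u^\top(x_i-\bar x)$,
$$\alpha^2N\le\sum_{i\le N}\big(u^\top(x_i-m)\big)^2\le2\sum_{i\le N}e_i^2+\frac{2N}{n-N}\sum_{i>N}e_i^2\le\frac{2Nn}{n-N}\,u^\top Vu.$$
Thus eventually $V\ge C^{-1}I$, and then $\|V^{-k}-(V+tI)^{-k}\|\le Ct$ for $k=1,2$ and all $t>0$.

Apply Lemmas 5.2 and 5.3 with $A=tI$. The corresponding $v^{(t)}$ does not depend on $n$ and satisfies $v^{(t)}=1-c+ct/(v^{(t)}+t)$. Hence $v^{(t)}$, $Q^{(t)}$ and $\kappa^{(t)}$ converge to $v$, $Q$ and $\kappa$ as $t\to0$, uniformly in $n$. Letting first $n\to\infty$ and then $t\to0$ along a sequence gives the two required relations. ∎
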